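# Differentially Private ADMM with Unverified Local Solvers: Enforcing the Sensitivity of Bagged Updates within a Factor of Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Private distributed ADMM calibrates its noise to the sensitivity of a local update, so its privacy depends on the local solver. For convex subproblems a small gradient certifies the solver's answer. We show that no certificate is needed.

Let $g$ be any stateless program that maps datasets of at most $n$ records into a ball of radius $R$ in $\mathbb R^d$. It comes with an unverified claim that deleting a record moves its output by at most $\Delta$. If the claim is true, the *bagged update*, the mean of $g$ over subsamples of rate $q$, has sensitivity $q\Delta$. We construct a repaired update that equals the bagged update when the claim is true, together with a smooth bound on its local sensitivity that holds for every $g$. Both can be estimated with $\mathrm{poly}(n,d,R/\Delta,1/q)$ calls to $g$, in expected polynomial time.

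With one sparse vector test added, any interactive mechanism designed for sensitivity $3q\Delta$ can be run on $T$ adaptively chosen programs. It remains differentially private whatever the programs do, at an extra cost of $(\epsilon,\delta)$, and it may halt if a claim fails on average. The subsampling rate is $q=\Theta\big(\epsilon/(\log^2(2nR/\Delta)\log(2T/\delta))\big)$. For polynomially many calls this is optimal up to logarithmic factors, even when $T=1$.

## 1 Introduction

In distributed learning with the Alternating Direction Method of Multipliers (ADMM), each agent repeatedly solves a subproblem on its own records and sends the result to its neighbors. Differential privacy (DP) is obtained by perturbing these steps. Early private versions of ADMM [2, 3] assume that every subproblem is solved exactly. Ding, Wang, Liang, Bi and Pan [1] objected that real solvers do not meet this assumption. Their PP-ADMM stops at a small gradient and hides the remaining error with Gaussian noise, as in approximate minima perturbation [4]. Their IPP-ADMM also uses the sparse vector technique (SVT) to skip broadcasts. They name non-convex losses as future work.

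Without convexity, a small gradient says little. A solver may choose between distant stationary points according to a single record. The question behind [1] is therefore whether a long interactive protocol can be private with *no* assumption on the solver's answers, while adding about as little noise as it would with a trusted solver.

Earlier work on untrusted computations falls into two groups.

The first group uses extra structure. Neel, Roth and Wu [5] handle heuristics that certify their own success. Brown, Linder, Majid and Singhal [11] handle monotone real-valued statistics in polynomial time.

The second group treats the program as a black box. Sample-and-aggregate [6, 7] is efficient, but its noise scales with the spread of the output across disjoint blocks. For blocks of $m$ records, that spread can be $\sqrt m$ times the effect of one record. Following Jha and Raskhodnikova [8], Linder, Raskhodnikova, Smith and Steinke [9] match the trusted noise level for a real-valued function with a claimed sensitivity. Theirs is the closest result to ours. They also prove that approximating the value on the full dataset takes $n^{\Omega(\epsilon^{-1}\log(1/\delta))}$ calls when the range is large. Steinke and Steinke [10] trade subsample size against the number of calls. Afzali, Ashtiani and Smith [12] return a point in the convex hull of a vector-valued function's values on nearby subsets.

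To our knowledge, no general method attains the trusted noise level with polynomially many calls. Interaction adds a second obstacle. If each of $T$ rounds is wrapped separately with budget $\epsilon/\sqrt T$, then *any* efficient wrapper must work at a subsampling rate of $\tilde O(\epsilon/\sqrt T)$, by Theorem 5 below.

We overcome both obstacles by repairing the update before any noise is added. The contributions are as follows.

- **Smooth sensitivity for arbitrary bounded programs.** We construct a repaired bagged update and a smooth upper bound on its local sensitivity, in any norm. Both can be estimated in expected time polynomial in $n$, $d$, $R/\Delta$ and $1/q$ (Theorem 1). For real-valued programs this gives pure DP without halting (Theorem 2).
- **No loss in variance.** On independent records, bagging restores the variance of a full-size sample. The statistical cost of subsampling is the program's bias at the smaller size (Theorem 3).
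- **Adaptive protocols with three times the trusted noise.** One SVT test protects all $T$ rounds, and the rate $q$ depends only logarithmically on $T$ (Theorem 4). This gives versions of PP-ADMM and IPP-ADMM that are private for every loss and every stateless solver (Corollary 1).
- **A lower bound.** The rate is optimal up to logarithmic factors among methods that make polynomially many calls (Theorem 5).

Several ideas are borrowed. Smooth sensitivity is from [6], and testing stability before a release is from [13]. Pairing an outlier-removal step with a stable score appears for specific estimators in [14, 15]. Bagging is due to Breiman [16], and its average-case stability is studied in [17]. The new ingredient is a penalized hitting-set problem, solved inside each random subsample. Its minimizer repairs the update, and its value bounds the sensitivity.

Section 2 gives the setting. Section 3 constructs the repaired update, and Section 4 uses it in interactive protocols. Section 5 proves the lower bound, and Section 6 concludes.

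## 2 Problem Formulation and Preliminaries

Each agent holds a dataset $D$, which is a set of at most $n$ records with distinct identifiers. The bound $n$ is public. Neighboring datasets have the form $D$ and $D+z^*$. We write $D_q$ for the random subset that keeps each record independently with probability $q$.

Fix an efficiently computable norm on $\mathbb R^d$. A *program* is an arbitrary function $g$ from datasets to the ball of radius $R$, available only through calls. The range is enforced by clipping, and by replacing a crash or timeout with $0$. A program keeps no state between calls. If it is randomized, its coins are fixed beforehand, independently of the data.

A program comes with a claimed sensitivity $\Delta\in(0,R]$. Define its *excess* on a set $S$ by
$$
\mathrm{ex}(S)=\max_{z\in S}\big(\|g(S)-g(S-z)\|-\Delta\big)_+\in[0,2R],
$$
with $\mathrm{ex}(\emptyset)=0$. The bagged update and the mean excess are
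$$
\mathrm{bag}_q(D)=\mathbb E\,g(D_q),\qquad e_q(D)=\mathbb E\,\mathrm{ex}(D_q).
$$

If the claim holds everywhere, then $\mathrm{bag}_q$ has sensitivity at most $q\Delta$. Sums of vectors of norm $\Delta$ attain this value. We therefore take $q\Delta$ as the trusted benchmark.

### 2.1 ADMM

In round $t$, agent $i$ forms the objective
$$
J_S(\theta)=\frac1m\sum_{z\in S}\ell(\theta,z)+r(\theta)+2\langle\lambda_i^{t-1},\theta\rangle+\eta\sum_{j\sim i}\Big\|\theta-\frac{\theta_i^{t-1}+\theta_j^{t-1}}2\Big\|_2^2 .
$$
Here $\ell$ is the loss, $r$ is a regularizer, $j\sim i$ ranges over the neighbors of $i$, and $m=qn$. After the broadcasts, the agent sets
$$
\lambda_i^t=\lambda_i^{t-1}+\frac\eta2\sum_{j\sim i}(\theta_i^t-\theta_j^t).
$$
The program $g_t$ maps $S$ to the solver's answer for $J_S$. The earlier broadcasts determine this map.

For an example in which the claim is true, let $\ell$ be $G$-Lipschitz and possibly non-convex. Suppose the solver returns global minimizers, and that $J_S(\theta)\ge J_S(g(S))+\frac\mu2\|\theta-g(S)\|_2^2$ for all $\theta$. Then $\theta'=g(S-z)$ satisfies
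$$
\tfrac\mu2\|\theta'-g(S)\|_2^2\le J_S(\theta')-J_S(g(S))\le \tfrac Gm\|\theta'-g(S)\|_2 .
$$
So $\mathrm{ex}(S)=0$ for $\Delta=2G/(\mu m)$, and $q\Delta=2G/(\mu n)$ is the usual bound for the full dataset. A gradient norm certifies neither hypothesis, and our privacy guarantees use neither.

### 2.2 Differential Privacy

Two laws $P,P'$ are $(\epsilon,\delta)$-indistinguishable if $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$, and likewise with $P$ and $P'$ exchanged.

**Definition 1.** An interactive algorithm is $(\epsilon,\delta)$-DP if, for every adversary, its messages on neighboring datasets have $(\epsilon,\delta)$-indistinguishable laws.

Our adversary chooses each program after seeing the earlier messages, so it also models all other agents. It does not observe running times. We use the following facts about zero-concentrated DP (zCDP).

**Lemma 1 ([18]).** Adding $\mathcal N(0,\sigma^2I)$ to a query of Euclidean sensitivity $\Gamma$ is $\Gamma^2/(2\sigma^2)$-zCDP. An $\epsilon$-DP mechanism is $\epsilon^2/2$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

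### 2.3 Sparse Vector Technique

**Lemma 2 (AboveThreshold, [19, Theorem 3.23]).** Let $v_1,v_2,\dots$ be queries of sensitivity $\kappa$. Draw independent $\nu_0\sim\mathrm{Lap}(2\kappa/\epsilon)$ and $\nu_t\sim\mathrm{Lap}(4\kappa/\epsilon)$. For any threshold $\alpha$, reporting the first $t$ with $v_t+\nu_t\ge\alpha+\nu_0$, or that there is none, is $\epsilon$-DP.

## 3 The Repaired Update

It is tempting to average $g$ over those subsamples that pass a leave-one-out check. This fails because one record can decide which subsamples containing it pass. The resulting selection bias scales with the spread of $g$, which can far exceed $\Delta$.

We instead find a few records that account for the failures and delete them from *all* subsamples. The search takes place inside an intermediate random subset $B$. A given record therefore influences the search only when it lands in $B$.

Fix a smoothness parameter $\gamma\in(0,1]$ and set
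$$
L=\lceil2\ln(nR/\Delta)\rceil+40,\qquad M=\lceil2^{14}L^5R/\Delta\rceil,\qquad u=4L^2,
$$
$$
a=\frac\gamma L,\qquad b=\frac1{16L},\qquad q=ab=\frac{\gamma}{16L^2}.
$$
These choices give $\ln(n+1)\le L$ and $\ln M\le L$.

---

**Algorithm 1: One repair trial on $(g,D)$**

1. Draw $B\sim D_a$.
2. Draw a pool $S_1,\dots,S_M\sim B_b$ and uniform $U_1,\dots,U_M\in[0,1]$, all independently. Flag $S_k$ if $U_k<\mathrm{ex}(S_k)/(2R)$.
3. For $K\subseteq B$, let $X(K)$ count the flagged pool members that are disjoint from $K$. Find a minimizer $\hat K$ of
$$
\mathrm{cost}(K)=L^{|K|}\big(1+X(K)/u\big),
$$
breaking ties by a fixed order. Let $\Xi=\mathrm{cost}(\hat K)$.
4. Draw a fresh $S\sim(B\setminus\hat K)_b$. Return $g(S)$ and $\Xi$.

---

The *repaired update* $F(D)$ and the *score* $\Psi(D)\ge1$ are the expectations of the two returned values.

### 3.1 Privacy Analysis

**Theorem 1.** The following hold for every program $g$ and all neighboring datasets $D$ and $D+z^*$.

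1. *Smoothness.* $\ |\ln\Psi(D+z^*)-\ln\Psi(D)|\le\gamma$.
2. *Sensitivity.* $\ \|F(D+z^*)-F(D)\|\le\big(2+\Psi(D)/8\big)\,q\Delta$.
3. *Fidelity.* For every dataset $D$,
$$
\Psi(D)\le1+2^{12}L^3\,e_q(D)/\Delta,\qquad \|F(D)-\mathrm{bag}_q(D)\|\le300L\,e_q(D).
$$
4. *Efficiency.* For every dataset $D$ and $\beta\in(0,1)$, averaging independent trials gives estimates that, with probability at least $1-\beta$, satisfy
$$
|\hat\Psi-\Psi(D)|\le\gamma,\qquad\|\hat F-F(D)\|\le q\Delta/4. \tag{1}
$$
The number of calls and the expected additional time are polynomial in $n$, $d$, $R/\Delta$, $1/\gamma$ and $\ln(1/\beta)$.

**Remark 1.** By parts 1 and 2, $3q\Delta\Psi$ is a $\gamma$-smooth upper bound on the local sensitivity of $F$, in the sense of [6]. If the claim holds on all subsets of $D$, then $\Psi(D)=1$ and $F(D)=\mathrm{bag}_q(D)$. The behavior of $g$ on other datasets does not matter.

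The proof needs three lemmas, in which $B$ is fixed. Note first that $L^{|\hat K|}\le\Xi\le\mathrm{cost}(\emptyset)\le M$. Hence
$$
|\hat K|\le s:=\lfloor\ln M/\ln L\rfloor\le L/2,\qquad |\hat K|\le\frac{\Xi-1}{L-1}, \tag{2}
$$
where the second bound is Bernoulli's inequality. For $K\subseteq B$ and $S\sim B_b$, define
$$
w_B(K)=\mathbb E\big[\mathrm{ex}(S)\,\mathbf 1\{S\cap K=\emptyset\}\big]=(1-b)^{|K|}e_b(B\setminus K).
$$
This quantity can only decrease as $K$ grows. Consequently, a repaired set stays stable under further deletions.

**Lemma 3.** If $K\subseteq H\subseteq B$ and $|H|\le L+1$, then
$$
\|\mathrm{bag}_b(B\setminus K)-\mathrm{bag}_b(B\setminus H)\|\le|H\setminus K|\,\big(b\Delta+2w_B(K)\big).
$$

*Proof.* Delete the records of $H\setminus K$ one at a time. Consider a step that deletes $z$ from $A=B\setminus K_1$, where $K\subseteq K_1\subseteq H$. If $S\sim A_b$, then $S\setminus\{z\}\sim(A-z)_b$, and
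$$
\|g(S)-g(S\setminus\{z\})\|\le\Delta\mathbf 1\{z\in S\}+\mathrm{ex}(S).
$$
The step therefore moves the bagged update by at most $b\Delta+e_b(A)$. Since $(1-b)^{L+1}\ge1/2$, we have $e_b(A)\le2w_B(K_1)\le2w_B(K)$. ∎

The next lemma is an Occam bound [20]. It shows that $\hat K$ also accounts for the failures outside the pool.

**Lemma 4.** $\ \mathbb E\,w_B(\hat K)\le(4Ru/M)\,\mathbb E\,\Xi$.

*Proof.* For fixed $K$, the count $X(K)$ is binomial with mean $x(K)=Mw_B(K)/(2R)$. Thus
$$
\mathbb Ee^{-X(K)}\le e^{-(1-1/e)x(K)}\le e^{-x(K)/2}.
$$
At most $(n+1)^s\le e^u$ sets $K$ have $|K|\le s$. Summing over them gives $\mathbb E\exp\big(x(\hat K)/2-X(\hat K)\big)\le e^u$. By Jensen's inequality,
$$
\mathbb E\,x(\hat K)\le2\,\mathbb E\big[u+X(\hat K)\big]\le2u\,\mathbb E\,\Xi .
$$
Multiplying by $2R/M$ proves the lemma. ∎

Hitting set is hard in general. Here the program controls the flags, but the sets themselves are random, and that suffices.

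**Lemma 5.** For every program, Step 3 can be carried out exactly in expected time $\mathrm{poly}(n,M)$.

*Proof.* Call a record *heavy for $K$* if $X(K)\ge u$ and the record lies in at least $X(K)/L$ of the flagged pool members disjoint from $K$. Start from $\emptyset$, and branch to depth $s$ by adding heavy records.

We first show that this search reaches every minimizer $K^*$. If $K\subsetneq K^*$, then $\mathrm{cost}(K^*)\le\mathrm{cost}(K)$ gives
$$
L\big(u+X(K^*)\big)\le u+X(K).
$$
So $X(K)\ge u$ and $X(K^*)\le X(K)/2$. The set $K^*\setminus K$ has at most $L/2$ records, and it meets at least half of the members counted by $X(K)$. One of its records is therefore heavy for $K$. The claim follows by induction on $|K|$.

It remains to bound the branching. Suppose some $K$ has $u$ heavy records. Then for some $x\ge u$, there are $u$ records and $x$ pool members with at least $ux/L=4Lx$ incidences between them. For a fixed choice of records and pool indices, the number of incidences is $\mathrm{Bin}(ux,b)$. It reaches $4Lx$ with probability at most
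$$
(ebL)^{4Lx}=(e/16)^{4Lx}\le e^{-4Lx}.
$$
There are at most $n^uM^x\le e^{2Lx}$ choices. Summing over $x\ge u$, the event has probability at most $e^{-L^2}$.

Outside this event the search visits at most $2u^s\le2L^{3s}\le2M^3$ nodes. It never visits more than $(n+1)^s\le e^{L^2}$ nodes. Each node takes time $O(nM)$. ∎

*Proof of Theorem 1.* A trial on $D+z^*$ first draws $B\sim D_a$. It then works with $B$ with probability $1-a$, and with $B+z^*$ with probability $a$.

Couple the pools for $B$ and $B+z^*$ by inserting $z^*$ into each $S_k$ with probability $b$ and keeping the same $U_k$. Primes denote quantities for $B+z^*$. Pool members that do not receive $z^*$ keep their flags. Hence $X'(K+z^*)\le X(K)$ for every $K\subseteq B$, and
$$
\Xi'\le L\,\Xi. \tag{3}
$$

*Part 1.* By (3),
$$
(1-a)\Psi(D)\le\Psi(D+z^*)\le(1+aL)\Psi(D).
$$
Both factors lie in $[e^{-\gamma},e^\gamma]$.

*Part 2.* We have
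$$
F(D+z^*)-F(D)=a\,\mathbb E\Big[\mathrm{bag}_b\big((B+z^*)\setminus\hat K'\big)-\mathrm{bag}_b(B\setminus\hat K)\Big].
$$
The sets $\hat K$ and $\hat K'$ may be unrelated, so we compare both terms with the bagged update of $B\setminus(\hat K\cup\hat K')$. This set is reached from $B\setminus\hat K$ by at most $|\hat K'|$ deletions. It is reached from $(B+z^*)\setminus\hat K'$ by at most $|\hat K|+1$ deletions. By Lemma 3 and (2), the difference inside the expectation has norm at most
$$
\big(1+|\hat K|+|\hat K'|\big)b\Delta+2L\big(w_B(\hat K)+w_{B+z^*}(\hat K')\big). \tag{4}
$$

Inequality (3) gives $L^{|\hat K'|-1}\le\Xi$, so $|\hat K'|\le1+(\Xi-1)/(L-1)$. Together with (2), this yields
$$
\mathbb E\big[1+|\hat K|+|\hat K'|\big]\le2+\frac{2\Psi(D)}{L-1}\le2+\frac{\Psi(D)}{16}.
$$
By Lemma 4 and (3), the second term of (4) has expectation at most
$$
2L\cdot\frac{4Ru}M(1+L)\Psi(D)\le\frac{64L^4R}M\Psi(D)\le\frac{\Psi(D)}{16}\,b\Delta .
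$$
Adding the two contributions and multiplying by $a$ proves part 2.

*Part 3.* Since $M\le2^{15}L^5R/\Delta$,
$$
\Psi(D)\le\mathbb E\,\mathrm{cost}(\emptyset)=1+\frac{Me_q(D)}{2Ru}\le1+\frac{2^{12}L^3e_q(D)}\Delta .
$$
Next, $\mathrm{bag}_q(D)=\mathbb E\,\mathrm{bag}_b(B)$ and $\mathbb E\,w_B(\emptyset)=e_q(D)$. Applying Lemma 3 to $\emptyset\subseteq\hat K$ and using (2),
$$
\|F(D)-\mathrm{bag}_q(D)\|\le b\Delta\,\frac{\Psi(D)-1}{L-1}+Le_q(D)\le300L\,e_q(D).
$$

*Part 4.* A trial makes at most $M(n+1)+1$ calls. It returns a vector of norm at most $R$ and a number in $[1,M]$. Apply Hoeffding's inequality to $\Xi$, and to each functional in a $1/2$-net of the dual unit ball. Such a net has at most $5^d$ elements. It follows that
$$
O\Big(\big(M^2/\gamma^2+R^2/(q\Delta)^2\big)\big(d+\ln(1/\beta)\big)\Big)
$$
trials suffice for (1). Lemma 5 bounds the expected time. ∎

For real-valued programs, the Cauchy mechanism of [6] now gives pure DP.

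**Theorem 2.** Let $d=1$ with the absolute value as norm, and let $\epsilon\in(0,1]$. Set $\gamma=\epsilon/10$, $A=M(1+R/(q\Delta))^2$ and $\beta=\epsilon/(20A)$. Let $Z$ be standard Cauchy. Then releasing
$$
\hat F+\frac{6q\Delta\hat\Psi}{\epsilon}\,Z
$$
is $\epsilon$-DP for every program. If the claim holds on all subsets of $D$, the noise scale is $6q\Delta/\epsilon$.

*Proof.* The Cauchy log-density of scale $\varsigma$ is $(1/\varsigma)$-Lipschitz in its location and $1$-Lipschitz in $\ln\varsigma$.

Suppose (1) holds on both $D$ and $D+z^*$. The two locations then differ by at most $(2.5+\Psi(D)/8)q\Delta\le3q\Delta\hat\Psi(D)$. The logarithms of the two scales differ by at most $3\gamma$. So the densities conditioned on (1) are within a factor $e^{0.8\epsilon}$ of each other.

In all cases $|\hat F|\le R$ and $\hat\Psi\in[1,M]$, so any two possible Cauchy densities are within a factor $A$. Removing the conditioning therefore multiplies each density by a factor in $[1-\beta,1+\beta A]\subseteq[e^{-\epsilon/10},e^{\epsilon/10}]$. This proves privacy.

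If the claim holds on all subsets of $D$, nothing is flagged and $\hat\Psi=1$. ∎

### 3.2 Sample Complexity Analysis

Each call sees only about $m=qn$ records, but the repaired update benefits from all $n$.

**Theorem 3.** Let the norm be Euclidean, let $g$ be fixed, and let $D$ consist of $n$ independent records. Put $S=D_q$ and $V=m\,\mathbb E\|g(S)-\mathbb Eg(S)\|^2$, with expectations over both the data and the subsampling. Then for every target $\theta^*$,
$$
\mathbb E\|F(D)-\theta^*\|\le\|\mathbb Eg(S)-\theta^*\|+\sqrt{V/n}+300L\,\mathbb E\,\mathrm{ex}(S).
$$

*Proof.* Let $h=\mathrm{bag}_q(D)-\mathbb Eg(S)$. Write $h=\sum_{I\ne\emptyset}h_I$ for its orthogonal Hoeffding decomposition over sets $I$ of record indices [21]. Conditioning on $S$ keeps exactly the terms whose records all lie in $S$. Hence
$$
\mathbb E\big\|\mathbb E[h\mid S]\big\|^2=\sum_{I\neq\emptyset} q^{|I|}\,\mathbb E\|h_I\|^2\le q\,\mathbb E\|h\|^2 .
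$$
By the Cauchy–Schwarz inequality,
$$
\mathbb E\|h\|^2=\mathbb E\big\langle\mathbb E[h\mid S],\,g(S)-\mathbb Eg(S)\big\rangle\le\sqrt{q\,\mathbb E\|h\|^2\cdot V/m}.
$$
So $\mathbb E\|h\|^2\le V/n$. Part 3 of Theorem 1 and the triangle inequality finish the proof. ∎

**Remark 2.** For an estimator whose variance is inversely proportional to the sample size, $\sqrt{V/n}$ is its standard error on the full dataset. The price of subsampling is the first term, which is the bias at sample size about $m$.

## 4 Private ADMM with Unverified Solvers

The repaired update contains no privacy noise, and its score has low sensitivity on every dataset. One SVT test can therefore monitor all rounds, while a separate mechanism releases the updates.

**Definition 2.** A *host* is an interactive algorithm that receives a vector $y_t$ in each round and returns a message $o_t$. Consider any rule that chooses pairs $(y_t,y'_t)$ with $\|y_t-y_t'\|\le\Gamma$ as a function of $o_1,\dots,o_{t-1}$. The host is *$(\epsilon_1,\delta_1)$-private at sensitivity $\Gamma$* if, for every such rule, feeding it the $y_t$ and feeding it the $y'_t$ give $(\epsilon_1,\delta_1)$-indistinguishable message sequences.

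---

**Algorithm 2: The protocol of one agent**

*Input:* dataset $D$; public $n,R,\Delta,T,\epsilon_0,\delta$; a host.

1. Set $\gamma=\epsilon_0/(96\ln(40T/\delta))$ and $\beta=\delta/(20T)$. Draw $\nu_0\sim\mathrm{Lap}(12\gamma/\epsilon_0)$.
2. For $t=1,\dots,T$:
   1. Receive a program $g_t$. Compute $\hat F_t$ and $\hat\Psi_t$ as in Theorem 1, with fresh randomness.
   2. Draw $\nu_t\sim\mathrm{Lap}(24\gamma/\epsilon_0)$. If $\min(\hat\Psi_t,4)+\nu_t\ge3+\nu_0$, halt permanently.
   3. Otherwise pass $\hat F_t$ to the host and send its message.

---

The resulting subsampling rate is
$$
q=\frac{\epsilon_0}{1536\,L^2\ln(40T/\delta)}. \tag{5}
$$

### 4.1 Privacy Analysis

**Theorem 4.** Let $\epsilon_0,\epsilon_1\in(0,1]$ and $\delta\in(0,1)$. Suppose the host is $(\epsilon_1,\delta_1)$-private at sensitivity $3q\Delta$.

1. For arbitrary, adaptively chosen programs, Algorithm 2 is $(\epsilon_0+\epsilon_1,\ \delta_1+\delta)$-DP. The guarantee covers the halting time.
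2. With probability at least $1-\delta$, the following holds for as long as every program presented satisfies $e_q(D)\le\Delta/(2^{12}L^3)$. The agent does not halt, and the current program's estimate satisfies
$$
\|\hat F_t-\mathrm{bag}_q(D)\|\le q\Delta/4+300L\,e_q(D).
$$
3. Apart from the host, each round takes a number of calls and an expected time polynomial in $n$, $d$, $R/\Delta$, $1/\epsilon_0$ and $\ln(T/\delta)$.

*Proof.* Call a run *regular* if all its estimates satisfy (1) and all its Laplace variables have absolute value at most $1/4$. Each round uses fresh randomness, so a run is irregular with probability at most
$$
T\beta+(T+1)e^{-\epsilon_0/(96\gamma)}\le\delta/10 .
$$
Under the condition in part 2, Theorem 1 gives $\Psi_t(D)\le2$, so a regular run passes the test. The error bound and part 3 also follow from Theorem 1.

For part 1, fix neighbors $D$ and $D+z^*$ and, without loss of generality, a deterministic adversary. For the analysis only, modify the protocol on both inputs in two ways:

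- Replace any estimates that violate (1) by their exact values.
- Whenever $\Psi_t(D)>4$, pass $0$ to the host in place of $\hat F_t$.

If $\Psi_t(D)>4$, then on either input a regular run has $\min(\hat\Psi_t,4)\ge4e^{-\gamma}-\gamma>3.5$. It therefore halts before calling the host. So the modifications change the adversary's view by at most $\delta/10$ in total variation.

Now fix the random tapes used for estimation. In the modified protocol, the scores and host inputs on both datasets are then functions of the earlier messages. By Theorem 1, the two truncated scores differ by at most $4\gamma+2\gamma=6\gamma$. The two host inputs differ by at most
$$
(2+4/8)\,q\Delta+2\cdot q\Delta/4=3q\Delta .
$$

Let $o$ be the message sequence obtained by running all $T$ rounds with the test ignored. Let $\tau$ be the time at which the test would halt. The view is a function of $(o,\tau)$. Write the law of this pair on the two inputs, in either order, as $P(do)\,W(\tau\mid o)$ and $P'(do)\,W'(\tau\mid o)$.

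By Definition 2, $P$ and $P'$ are $(\epsilon_1,\delta_1)$-indistinguishable. By Lemma 2, $W\le e^{\epsilon_0}W'$. For an event $E$ with sections $E_o$,
$$
\int W(E_o\mid o)\,dP\le e^{\epsilon_1}\!\int W(E_o\mid o)\,dP'+\delta_1\le e^{\epsilon_0+\epsilon_1}\!\int W'(E_o\mid o)\,dP'+\delta_1 .
$$
Average this over the tapes. Undoing the modifications adds at most $(1+e^2)\delta/10\le\delta$. ∎

We now specialize to ADMM. An agent that is silent or has halted keeps its previous broadcast as its primal variable.

**Corollary 1.** Let the norm be Euclidean, let $\epsilon_0\le1$, and suppose $\epsilon_1=\rho+2\sqrt{\rho\ln(1/\delta)}\le1$. Suppose each record belongs to one agent. Let every agent run Algorithm 2 on the programs of Section 2.1 with one of the following hosts.

- *Broadcast in every round.* Send $\hat F_t+\mathcal N(0,\sigma^2I)$ with $\sigma=3q\Delta\sqrt{T/(2\rho)}$.
- *Broadcast at most $c$ times.* Run AboveThreshold, with budget $\sqrt{\rho/c}$ and any public threshold, on the distance from $\hat F_t$ to the previous broadcast. When it fires, send $\hat F_t+\mathcal N(0,\sigma^2I)$ with $\sigma=3q\Delta\sqrt{c/\rho}$, and restart it. Stop after $c$ broadcasts.

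Then the transcript of the whole network is $(\epsilon_0+\epsilon_1,2\delta)$-DP, for every loss and all stateless solvers.

*Proof.* The distance to a public point has the same sensitivity bound $3q\Delta$ as the host's input. By Lemmas 1 and 2, the first host costs $\rho/T$ in zCDP per round. The second costs $\rho/(2c)$ for each of its at most $c$ tests and $c$ releases. Both hosts are therefore $(\epsilon_1,\delta)$-private. Apply Theorem 4 to the agent that holds the differing record, treating all other agents as part of the adversary. ∎

**Remark 3.** In both variants, $\sigma$ is three times what the same host would use for bagged updates of a trusted solver. When $\Delta$ is proportional to $1/m$, as in Section 2.1, it is also three times the value for a trusted solver run on all $n$ records. The logarithmic factors in (5) then affect only the subsample size. The extra budget $\epsilon_0$ can be any small fraction of the total.

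## 5 Optimality of the Subsampling Rate

The following argument adapts the covering lower bound of [10] to bagged updates. It applies even if accuracy is required only when the mean excess is exponentially small.

**Theorem 5.** Let $d=1$, $2/n\le\epsilon\le1$, $\delta\le\epsilon/100$ and $qn\ge16$. Suppose an algorithm makes at most $Q\ge1$ calls and is $(\epsilon,\delta)$-DP for every program. Suppose also that, whenever $e_q(D)\le Re^{-qn/16}$, its output is within $R/2$ of $\mathrm{bag}_q(D)$ with probability at least $0.9$. Then
$$
q\le10\,\epsilon\ln(5Q).
$$

*Proof.* Fix $D$ with $n$ records. Let $k=\lfloor1/\epsilon\rfloor\le n/2$ and $h=\lfloor qn/4\rfloor\ge qn/5$. Choose a uniformly random $k$-element set $Y\subseteq D$ and a uniformly random sign $v$. Define $g(S)=vR$ if $S\subseteq D\setminus Y$ and $|S|\ge h$, and $g(S)=0$ otherwise.

A rate-$q$ subsample of $D\setminus Y$ has mean size at least $qn/2$. By a Chernoff bound, its size is at most $h$ with probability at most $e^{-qn/16}$. Hence $e_q(D\setminus Y)\le Re^{-qn/16}$ and $v\cdot\mathrm{bag}_q(D\setminus Y)>R/2$.

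On $D\setminus Y$, the algorithm therefore fails to output a number of sign $v$ with probability at most $0.1$. By group privacy, it fails on $D$ with probability at most $e^{k\epsilon}(0.1+k\delta)<0.3$.

Now consider a run on $D$ in which every call returns $0$. This run is independent of $Y$ and $v$. It agrees with the real run unless it queries a subset of $D$ that has at least $h$ records and avoids $Y$. That happens with probability at most $Q(1-h/n)^k\le Qe^{-qk/5}$. Thus
$$
0.7\le\tfrac12+Qe^{-qk/5}.
$$
Since $k\ge1/(2\epsilon)$, the theorem follows. ∎

**Remark 4.** For polynomial $Q$, the rate (5) is optimal up to logarithmic factors, already for one round. Applied with budget $\epsilon/\sqrt T$, Theorem 5 also shows that composing separately wrapped rounds forces $q=O(\epsilon\ln(5Q)/\sqrt T)$. Theorem 4 replaces this factor $\sqrt T$ by a logarithm.

## 6 Conclusions

The privacy of distributed ADMM need not rest on an exact solver, on convexity, or on a certificate. For any bounded stateless program, a claimed sensitivity can be enforced on the bagged update within a factor of three, using polynomially many calls. The guarantee holds over adaptive rounds, at a subsampling rate that is optimal up to logarithmic factors.

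There are three limitations. The protocol releases bagged updates, so the solver's bias on subsamples remains. We prove privacy and the accuracy of each update, but no convergence theorem for non-convex ADMM. Finally, the constants and the polynomial number of calls are large, and they would have to be reduced for practical use.
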